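# A Short Proof of Posterior Consistency for Bayesian Nonparametric Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian nonparametric ensemble (BNE) of Liu, Paisley, Kioumourtzoglou and Coull learns the conditional distribution of an outcome under a constrained Gaussian process prior. Its main guarantee is that the posterior concentrates in $L_2$ around the true distribution function. We give a short proof built on one consequence of log-concavity: $k$ additional observations can raise the probability of a set from $\alpha$ to at most $2^k\sqrt{\alpha}$. The proof uses no covering number, small-ball estimate or general consistency theorem. It requires prior support only in total variation. For the Matérn kernel used in BNE, it gives consistency at every true distribution that has a density.

## 1 Introduction

The predictive intervals of an ensemble are only as reliable as its model for the noise in the data. To learn this noise, Liu et al. [1] place a *constrained Gaussian process* (CGP) prior on the conditional cumulative distribution function (CDF) $F(y|x)$. Their Theorem 1 states that the posterior concentrates in $L_2$ around the true CDF $F^*$ whenever $F^*$ is in the support of the prior.

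A posterior draw can miss $F^*$ in two ways. It may *misfit*, by predicting averages that disagree with the sample. It may also *overfit*, by oscillating in $x$ so as to follow the noise in the sample. Weak convergence of the joint law of $(y,x)$ does not exclude such oscillation, so Schwartz's weak consistency theorem [3] is not enough.

Supplementary Section A reviews earlier work and credits the ideas we borrow. In brief, the established route for Gaussian priors has four stages. One bounds the prior mass near the truth, builds a sieve with exponentially small complement, bounds the entropy of the sieve, and applies a general theorem based on tests [4, 5]. The CGP theory cited in [1] follows this route [2].

In this work, we control misfit and overfit directly. Our contributions are: 1) We show that any $k$ observations have bounded influence on a CGP posterior (Section 3.1). 2) We prove the consistency theorem under a weak support condition, which holds automatically for the Matérn kernel (Section 3.2). 3) We reduce the proof to one Chernoff bound and one tail bound for a real Gaussian variable (Section 3.3). The only substantial outside input to the consistency argument is the Prékopa–Leindler inequality.

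## 2 The Constrained Gaussian Process Model

In this section, we fix the prior, the posterior and the norm, and relate them to the description in [1].

**Data.** The pairs $z_i=(y_i,x_i)$ are i.i.d. with law $P^*$ on $[0,1]\times\mathcal X$, where $\mathcal X\subset\mathbb R^p$ is compact. The covariate has an arbitrary law $Q$. The outcome has conditional CDF $F^*(y|x)$ and conditional density $f^*(y|x)$. We write $E^*$ for expectation under the truth and $\mathbb P_n$ for the sample average.

**Prior.** Let $\mathbb B$ be the separable Banach space of functions $F$ on $[0,1]\times\mathcal X$ such that $F$ and $f=\partial_yF$ are continuous, with norm $\|F\|_\infty+\|f\|_\infty$. Let $\gamma$ be the law on $\mathbb B$ of a Gaussian process with kernel $k_G$ and mean $\Phi$. Here $\Phi$ is the CDF of the base ensemble, and $\partial_y\Phi>0$. The CDF constraints define the closed convex set
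$$\mathcal C=\{F\in\mathbb B:\ 0\le F\le 1,\ f\ge 0\}.$$
The CGP prior is
$$\Pi(dF)=Z^{-1}w(F)\,\gamma(dF),\qquad Z=\int w\,d\gamma>0, \tag{1}$$
where $w:\mathbb B\to[0,1]$ is Borel, log-concave, and positive exactly on $\mathcal C$. The normal CDF is log-concave, so $w$ may be $1_{\mathcal C}$ times any finite product of probit factors for linear constraints, as in [1, 2].

**Posterior.** For $J\subset\{1,\dots,n\}$, define
$$\Pi_J(dF)\propto\prod_{i\in J}f(z_i)\,\Pi(dF).$$
The full posterior is $\Pi_n=\Pi_{\{1,\dots,n\}}$, and $\Pi_\emptyset=\Pi$. Under $\gamma$, each $f(z_i)$ is Gaussian with positive mean, so it is almost surely nonzero and has all moments. The normalizing constants are therefore positive and finite for every sample.

Each $F\in\mathcal C$ defines a law for $(y,x)$, whose expectation we denote by $E_F$. Under this law $x\sim Q$, and $y$ has density $f(\cdot|x)$ on $[0,1]$. The leftover masses $F(0|x)$ and $1-F(1|x)$ are placed at $-1$ and $2$. Thus $y\le t$ has conditional probability $F(t|x)$ for every $t\in[0,1]$.

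**Norm.** Fix any probability measure $\nu(dt,dx)=\nu_x(dt)\,Q(dx)$ on $[0,1]\times\mathcal X$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\nu)$. Both $\nu=dt\otimes Q$ and $\nu=P^*$ are allowed. Supplementary Section C treats the Lebesgue and empirical norms. The norm $\|\cdot\|_1$ is that of $L_1(dy\otimes Q)$.

**Model summary.** The prior (1) is that of equation (3) in [1], for which the theorem there is stated. The base CDF and the kernel $k_G(z,z')$ are given. Three conventions deserve comment.

- *Range of the outcome.* A bounded outcome is brought to $[0,1]$ by a change of units. For an outcome on $\mathbb R$ modeled as $F=G[\Phi]$, replace $y$ by $\Phi(y|x)$. The model CDF becomes $G$, the prior mean becomes the identity, and the Jacobian cancels from the posterior.
- *Constraints.* A path outside $\mathcal C$ is not a CDF and defines no sampling model, so it receives weight zero.
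- *Existence of $f^*$.* The discussion in [1] concerns true CDFs that have a density. If $P^*$ had a singular part, then with probability tending to one the sample would fall in a null set of the prior predictive law. A conditional distribution can be redefined arbitrarily on such a set.

## 3 Characterizing the CGP Posterior

### 3.1 Bounding the Influence of Observations

The likelihood is a product of linear functionals of $F$, each nonnegative on $\mathcal C$. Moving $F$ halfway toward any other point of $\mathcal C$ therefore costs at most a factor of two per observation. Log-concavity turns this into a statement about posterior probabilities.

**Lemma 1 (Bounded Influence).** *For every sample, every $J\subset\{1,\dots,n\}$ and every Borel set $A\subset\mathbb B$,*
$$\Pi_n(A)\le 2^{\,n-|J|}\,\Pi_J(A)^{1/2}.$$

The proof is in Section B.1. The bound holds sample by sample, so both $A$ and $J$ may depend on the data.

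### 3.2 Consistent Estimation of the Distribution Function

**Theorem 1 (Posterior Consistency).** *Let $\Pi$ be the CGP prior (1). Assume that $F^*$ lies in its support, in the sense that*
$$\Pi\big(\|f-f^*\|_1<\eta\big)>0\quad\text{for all }\eta>0. \tag{2}$$
*Then there is a sequence $\epsilon_n\to0$ such that, for every $M\ge1$,*
$$E^*\,\Pi_n\big(\|F^*-F\|_2\ge M\epsilon_n\big)\to0 .$$
*If $k_G$ is the Matérn $\frac32$ kernel in $z=(y,x)$, then (2) holds for every conditional density $f^*$.*

The full proof is given in Section B. The statement in [1] does not name a topology for the support. Condition (2) follows from support in the norm of $\mathbb B$, in Hellinger distance, or in Kullback–Leibler divergence. For the Matérn kernel chosen in [1] the topology does not matter, since every $F^*$ with a density is covered. This includes the Lipschitz CDFs discussed there, and also densities that are unbounded or have infinite entropy.

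### 3.3 Error Decomposition

We now separate the error into misfit and overfit. For a bounded Borel function $h$, define the weighted residual and its sample average by
$$r_h(y,x)=\int\big(1\{y\le t\}-F^*(t|x)\big)\,h(t,x)\,\nu_x(dt),\qquad S(h)=\mathbb P_n r_h .$$
Both are linear in $h$, and $|r_h|\le\sup|h|$. Fubini's theorem gives $E_Fr_h=\langle F-F^*,h\rangle$ and $E^*r_h=0$. Jensen's inequality gives $E^*r_h^2\le\|h\|_2^2$, so
$$E^*S(h)^2\le\|h\|_2^2/n. \tag{3}$$
Taking $h=F-F^*$ with $F\in\mathcal C$ yields
$$\|F-F^*\|_2^2=\underbrace{(E_F-\mathbb P_n)\,r_{F-F^*}}_{\text{misfit}}\;+\;\underbrace{S(F-F^*)}_{\text{overfit}}. \tag{4}$$
Each term is controlled by one application of Lemma 1.

**Lemma 2 (No Misfit).** *Assume (2). Let $\psi_F(y,x)\in[-1,1]$ be jointly Borel on $\mathcal C\times\mathbb R\times\mathcal X$. For every $a\in(0,1]$,*
$$E^*\,\Pi_n\big((E_F-\mathbb P_n)\psi_F>a\big)\to0 .$$

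**Lemma 3 (No Overfit).** *For every $a>0$,*
$$E^*\,\Pi_n\big(S(F-F^*)>a\big)\to0 .$$

For Lemma 2, bounded influence lets us discard the small fraction of observations at which the prior approximates $f^*$ poorly. For Lemma 3, we discard all observations. The prior probability of overfitting is of order $e^{-2n}$, and its square root outweighs the factor $2^n$.

## 4 Discussion and Future Work

We proved the consistency theorem of [1] from a structural feature of the model: the prior is log-concave and the density is linear in the parameter. The resulting inequality replaces both the entropy condition and the Kullback–Leibler condition of the usual argument.

Two directions remain. The first is to obtain explicit rates, since Theorem 1, like the original statement, asserts only that some $\epsilon_n\to0$ works. The second is to treat the larger hierarchy used for computation in [1], in which the ensemble mean, noise scale and length scales are also random. Such mixtures need not be log-concave, and we make no claim about them.

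## Supplementary Material

### A Related Work

**Consistency for Gaussian priors.** The sieve method is developed in [4, 10], and van der Vaart and van Zanten [5] verify its conditions for Gaussian priors. The closest work to ours is that of Liu [2], which formulates the prior mass, sieve and entropy bounds for CGPs under a feasibility condition on the truth. The supplementary proof of [1] was not available to us, so our comparison is with the method of [2, 5], which its main text cites.

**Alternatives to entropy and Kullback–Leibler conditions.** Walker [11] replaces entropy bounds by summability of the square roots of prior masses over a cover. Bariletto and Walker [12] bound the likelihood ratio uniformly over a sieve selected by the posterior. Both assume Kullback–Leibler support. Kleijn and Zhao [13] allow priors that charge only Hellinger balls, for totally bounded models with moment bounds on likelihood ratios. These results concern the stronger Hellinger metric. Applying them to a CGP would still require a global estimate on the size of the model.

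**Borrowed ideas.** The moment comparison behind Lemma 1 is a reverse Hölder inequality of the kind that goes back to Berwald [14] and Borell [15]. The change of measure in Lemma 2 is Schwartz's [3], with a statistic that depends on the parameter, as in Zhang [16]. Up to a constant factor, $r_h$ is a directional derivative of the weighted continuous ranked probability score [17]. The finite-dimensional truncation in Lemma 3 is a standard device. Log-concavity of posteriors has recently been used for Bernstein–von Mises theorems [18] and in shape-constrained Gaussian process regression [19]. We are not aware of an earlier consistency proof based on Lemma 1.

### B Proof of Theorem 1

#### B.1 Proof of Lemma 1

We use the Prékopa–Leindler inequality for Gaussian measures [6, 7]. If $u,v,m\ge0$ are $\gamma$-integrable Borel functions such that $m\big(\frac{F_1+F_2}{2}\big)^2\ge u(F_1)\,v(F_2)$ for all $F_1,F_2\in\mathbb B$, then
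$$\Big(\int m\,d\gamma\Big)^2\ge\int u\,d\gamma\int v\,d\gamma. \tag{5}$$
(To deduce this from the finite-dimensional case, expand $F=\Phi+\sum_j\zeta_j\phi_j$ with i.i.d. standard normal $\zeta_j$ [8, Ch. 3]. Apply that case conditionally on $\zeta_{d+1},\zeta_{d+2},\dots$, and let $d\to\infty$ using backward martingale convergence and the zero–one law.)

Let $k=n-|J|$. On $\mathcal C$ define
$$q(F)=w(F)\prod_{i\in J}f(z_i),\qquad \ell(F)=\prod_{i\notin J}f(z_i),$$
and set both to zero elsewhere. Let $\bar F$ be the midpoint of $F_1,F_2\in\mathcal C$. Its density satisfies $\bar f\ge\sqrt{f_1f_2}$ and $\bar f\ge f_1/2$. Since $w$ is log-concave,
$$q(\bar F)^2\ge q(F_1)\,q(F_2),\qquad 2^k\ell(\bar F)\ge\ell(F_1).$$
Hence (5) applies with $m=2^k\ell q$, $u=\ell^2q$ and $v=q$. Dividing by $(\int q\,d\gamma)^2$ gives
$$\int\ell^2\,d\Pi_J\le4^k\Big(\int\ell\,d\Pi_J\Big)^2.$$
By the Cauchy–Schwarz inequality,
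$$\Pi_n(A)=\frac{\int_A\ell\,d\Pi_J}{\int\ell\,d\Pi_J}\le2^k\,\Pi_J(A)^{1/2}.\qquad\blacksquare$$

#### B.2 Proof of Lemma 2

Put $s=a/2$ and $\eta=a^2/56$. Let $\xi_F=E_F\psi_F-\psi_F$ and $A=\{F\in\mathcal C:\mathbb P_n\xi_F>a\}$.

**Select the observations.** The topological support of $\Pi$ in $\mathbb B$ has full measure, because $\mathbb B$ is separable. By (2), it contains some $F_0$ with $\|f_0-f^*\|_1<\eta(1-e^{-\eta})$. On the set $\{f_0\le e^{-\eta}f^*\}$ we have $f^*\le|f_0-f^*|/(1-e^{-\eta})$, so this set has $P^*$-probability less than $\eta$. Hence, for some $\kappa>0$, the set
$$T=\{z:\ f_0(z)-\kappa\ge e^{-\eta}f^*(z)>0\}$$
satisfies $P^*(T^c)<\eta$. Let $J=\{i:z_i\in T\}$. Define $\rho_F=f/f^*$ on $T$ and $\rho_F=1$ elsewhere, so that
$$\Pi_J(A)=\frac{\int_A\prod_{i=1}^n\rho_F(z_i)\,\Pi(dF)}{\int\prod_{i=1}^n\rho_F(z_i)\,\Pi(dF)}. \tag{6}$$

**Bound the reduced posterior.** The set $\{\|f-f_0\|_\infty<\kappa\}$ has prior mass $\pi>0$, and $\rho_F\ge e^{-\eta}$ for each of its members. The denominator of (6) is therefore at least $\pi e^{-\eta n}$.

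For the numerator, note that $s\xi_F\le1$, $E_F\xi_F=0$ and $E_F\xi_F^2\le1$. Split the expectation over $T$ and $T^c$, and use $e^t\le1+t+t^2$ for $t\le1$:
$$E^*\big[\rho_Fe^{s\xi_F}\big]\le E_Fe^{s\xi_F}+3P^*(T^c)\le1+s^2+3\eta .$$
Since $1_A(F)\le e^{-nsa}\prod_ie^{s\xi_F(z_i)}$, Fubini's theorem and independence give
$$E^*\Pi_J(A)\le\pi^{-1}e^{n(\eta-sa+s^2+3\eta)}=\pi^{-1}e^{n(4\eta-a^2/4)} .$$

**Restore the other observations.** We have $E^*4^{\,n-|J|}=(1+3P^*(T^c))^n\le e^{3\eta n}$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\big(E^*\Pi_n(A)\big)^2\le E^*4^{\,n-|J|}\cdot E^*\Pi_J(A)\le\pi^{-1}e^{n(7\eta-a^2/4)}=\pi^{-1}e^{-na^2/8}\to0.\qquad\blacksquare$$

#### B.3 Proof of Lemma 3

Let $e_1,e_2,\dots$ be an orthonormal basis of $L_2(\nu)$ consisting of polynomials. Fix $d$ and write
$$F-F^*=\sum_{j\le d}\langle F-F^*,e_j\rangle\,e_j+R_F,\qquad\tau_d=\int\|R_F\|_2^2\,\gamma(dF).$$
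If the basis is finite, the sum stops at its last element. Since $\int\|F-F^*\|_2^2\,d\gamma<\infty$, dominated convergence gives $\tau_d\to0$ as $d\to\infty$.

Consider the event that the sample satisfies
$$\sum_{j\le d}S(e_j)^2\le\frac{a^2}{4}\qquad\text{and}\qquad\int S(R_F)^2\,\gamma(dF)\le\frac{a^2}{64n}. \tag{7}$$
By (3) and Markov's inequality, this event fails with probability at most $4d/(na^2)+64\tau_d/a^2$.

Fix a sample satisfying (7). For $F\in\mathcal C$ we have $\|F-F^*\|_2\le1$, so the Cauchy–Schwarz inequality gives $S(F-F^*)\le a/2+S(R_F)$. The map $F\mapsto S(R_F)$ is continuous and affine, so under $\gamma$ it is a real Gaussian variable. By (7), its mean is at most $a/4$ and its variance is at most $a^2/(64n)$. Using $\Pi\le\gamma/Z$, we obtain
$$\Pi\big(S(F-F^*)>a\big)\le Z^{-1}\gamma\big(S(R_F)>a/2\big)\le Z^{-1}\exp\Big(-\frac{(a/4)^2}{2a^2/(64n)}\Big)=Z^{-1}e^{-2n}.$$
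Lemma 1 with $J=\emptyset$ now yields
$$E^*\Pi_n\big(S(F-F^*)>a\big)\le Z^{-1/2}\Big(\frac2e\Big)^n+\frac{4d}{na^2}+\frac{64\tau_d}{a^2}.$$
Let $n\to\infty$ and then $d\to\infty$. $\blacksquare$

#### B.4 Completing the Proof

**Consistency.** Apply Lemma 2 with $\psi_F=r_{F-F^*}$. This function is bounded by one, continuous in $F$ and Borel in $(y,x)$, hence jointly Borel. Together with Lemma 3 and (4), this gives
$$E^*\Pi_n\big(\|F-F^*\|_2^2>2a\big)\to0\quad\text{for every }a\in(0,1].$$
The norm is at most one on $\mathcal C$, so $b_n=E^*\int\|F-F^*\|_2\,d\Pi_n\to0$. Take $\epsilon_n=(b_n+1/n)^{1/2}$. For $M\ge1$, Markov's inequality gives
$$E^*\Pi_n\big(\|F^*-F\|_2\ge M\epsilon_n\big)\le\sqrt{b_n}\to0 .$$

**Support of the Matérn prior.** We use two standard facts.

- The Matérn $\frac32$ process has continuously differentiable paths, and its reproducing kernel Hilbert space contains the restrictions of all smooth compactly supported functions [9].
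- The support of a Gaussian measure on a separable Banach space is its mean plus the closure of its reproducing kernel Hilbert space [8, Ch. 3].

Polynomials are dense in $\mathbb B$: approximate $F(0|\cdot)$ and $f$ uniformly, and integrate in $y$. Hence $\gamma$ gives positive mass to every ball in $\mathbb B$.

Given $f^*$ and $\eta\in(0,1)$, choose a continuous $g>0$ with $\|g-f^*\|_1<\eta$. Define
$$c(x)=\int_0^1g(y,x)\,dy,\qquad f_0=(1-\eta)\,\frac gc,\qquad F_0(y|x)=\frac\eta2+\int_0^yf_0(t|x)\,dt .$$
Then $\|f_0-g\|_1=\int|1-\eta-c|\,dQ<2\eta$, so $\|f_0-f^*\|_1<3\eta$. Also $\min f_0>0$ and $\eta/2\le F_0\le1-\eta/2$. A small ball around $F_0$ therefore lies in $\mathcal C\cap\{\|f-f^*\|_1<3\eta\}$. Since $w>0$ on this ball, it has positive prior mass. This proves (2). $\blacksquare$

### C Other Choices of the $L_2$ Norm

The main text of [1] does not specify the measure behind $\|\cdot\|_2$. Two further choices follow from the results above. In each case, $\epsilon_n$ is then obtained as in Section B.4.

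**Lebesgue norm.** Let $\nu'$ be a finite measure with density $g$ with respect to $\nu$. For $|h|\le1$ and any $K>0$,
$$\int h^2\,d\nu'\le K\|h\|_2^2+\nu'(g>K).$$
Consistency thus holds in $L_2(\nu')$. This covers Lebesgue measure on $[0,1]\times\mathcal X$ whenever $Q$ has an almost everywhere positive density.

**Empirical norm.** Let $D_F(x)=\sup_t|F(t|x)-F^*(t|x)|$. Fix $x$ and suppose that $F-F^*=D_F$ at a point $t_0$. For $t\ge t_0$, monotonicity gives $F(t)-F^*(t)\ge D_F-u$, where $u=F^*(t)-F^*(t_0)$. Since $F(t_0)\le1$, the variable $u$ takes every value in $[0,D_F]$. The case of a negative difference is symmetric, so
$$\int(F-F^*)^2\,dF^*(\cdot|x)\ge D_F(x)^3/3 .$$
Theorem 1 with $\nu=P^*$ now shows that $\int D_F\,dQ\to0$ in posterior probability. Lemma 2 with $\psi_F=-D_F$ gives the same conclusion for $\mathbb P_nD_F$. Finally, $\mathbb P_n(F-F^*)^2\le\mathbb P_nD_F$.
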